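# Cross-validation for submanifold density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimator adapts to data on an unknown submanifold of Euclidean space once its kernel is normalized for the intrinsic dimension. Its bandwidth must still be chosen from the data, and the standard tool is cross-validation. We show that curvature breaks this tool. Likelihood cross-validation is inconsistent for every positive $C^1$ density on every closed curve, and on every closed surface other than a round sphere. The usual closed form of least-squares cross-validation is inconsistent for the uniform density on the three-sphere. We then give a criterion that uses only the dimension and the Euclidean distances between data points, and has no tuning parameters. It is consistent for every continuous positive density on a closed submanifold. Outside an explicit family of densities with at most one parameter, its integrated squared error is asymptotically equal to that of the best bandwidth in hindsight.

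## 1 Introduction: Choosing a bandwidth without knowing the manifold

Let $q_1,\dots,q_m$ be independent draws from a density $f$ on an unknown $n$-dimensional submanifold $M\subset\mathbb R^N$ with volume measure $V$. Ozakin and Gray [13] proposed the estimator

$$\hat f_h(p)=\frac1m\sum_{j=1}^m k_h(p,q_j),\qquad k_h(p,q)=\frac1{h^n}K\Big(\frac{u(p,q)}h\Big),\tag{1}$$

where $u$ is the distance in $\mathbb R^N$. They proved that its mean squared error at a point is $O(m^{-4/(n+4)})$ when $f$ is twice differentiable and $h$ is proportional to $m^{-1/(n+4)}$. The best constant of proportionality depends on $f$ and $M$, and for rougher $f$ the best exponent changes too. We ask whether cross-validation can find the bandwidth that minimizes

$$\mathrm{ISE}(h)=\int_M(\hat f_h-f)^2\,dV .$$

Write $\hat f^{(i)}_h=\hat f_h-k_h(\cdot,q_i)/m$. Likelihood cross-validation [6] maximizes

$$\mathrm{LCV}(h)=\frac1m\sum_i\log\hat f_h^{(i)}(q_i),\tag{2}$$

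and least-squares cross-validation [15, 2] minimizes

$$\int_M\hat f_h^2\,dV-\frac2m\sum_i\hat f^{(i)}_h(q_i).\tag{3}$$

The first criterion can be computed without knowing $M$, but we will see that it fails. The second cannot be computed, and evaluating its integral by the convolution formula valid in $\mathbb R^n$ can fail as well.

**Curvature.** Let $\mathrm{II}$ be the second fundamental form of $M$ and $\mathbf H$ its trace. The relevant quantity is

$$W=\tfrac14\big(2|\mathrm{II}|^2-|\mathbf H|^2\big).$$

If $B(p,r)=\{q\in M:u(p,q)\le r\}$ and $\omega$ is the volume of the unit ball in $\mathbb R^n$, Karp and Pinsky [10] showed that

$$V(B(p,r))=\omega r^n\Big(1+\frac{W(p)}{2(n+2)}r^2+O(r^3)\Big).\tag{4}$$

On a curve, $W$ is a quarter of the squared curvature. On a surface, it is half the squared norm of the trace-free part of $\mathrm{II}$. Thus on a closed connected curve or surface $W\ge0$, and $W\equiv0$ only for a round two-sphere.

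**Previous work.** In Euclidean space, Stone [18] proved that the minimizer of (3) is asymptotically as good as the best bandwidth, for every bounded density with bounded marginals. Likelihood cross-validation is consistent for bounded, compactly supported densities on the line [4], and can fail because of tails [16]. Hall [7] found that it also misbehaves when restricted to an interval, and Marron [12] corrected this by accounting for the mass of the estimate on that interval. Our negative result has a similar mechanism, with the mass defect produced by curvature.

On a known manifold, (3) is available. It is studied for spheres in [8], and a version with a fixed number of folds is shown to select a bandwidth of order $m^{-1/(n+4)}$ in [19]. On an unknown manifold, Berenfeld and Hoffmann [1] use Lepski's method to attain pointwise rates up to a logarithm, and leave oracle inequalities open. Divol [5] estimates $V$ by reconstructing the manifold, and obtains rates in Wasserstein distance. We will instead estimate $V$ by nearest-neighbor sums, whose limit theory on manifolds is developed in [14].

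**This paper.** We show that the behavior of (2) is governed by the sign of $\int Wf\,dV$, and that both signs are bad. We then prove an analogue of Stone's theorem on an unknown submanifold. It compares the selected bandwidth with the best of all $h>0$, with leading constant one, and assumes no smoothness of $f$ beyond continuity.

## 2 The criterion and its optimality

**Motivation.** The estimate (1) does not integrate to one. Its expected mass differs from one by a multiple of $h^2\int Wf\,dV$, to leading order. The likelihood rewards excess mass at order $h^2$, but penalizes the smoothing bias of a smooth density only at order $h^4$.

The least-squares criterion has no such defect, provided that its integral is evaluated accurately. Give each data point the flat volume of the ball that reaches its nearest neighbor, and set

$$\mathrm{CV}(h)=\sum_i w_i\,\hat f_h(q_i)^2-\frac2m\sum_i\hat f_h^{(i)}(q_i),\qquad w_i=\omega\min_{j\ne i}u(q_i,q_j)^n.\tag{5}$$

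The point $q_i$ is deliberately kept in the first sum. A large weight signals an empty ball around $q_i$, which lowers the estimate there. This effect has the same order as the variance of $\hat f_h$, and the contribution of $q_i$ itself cancels it to leading order.

**Statement of the theorems.** Throughout, $M$ is smooth, compact, connected, embedded and without boundary, and $f$ is continuous and positive. The kernel $K:[0,\infty)\to[0,\infty)$ is Lipschitz, vanishes on $[1,\infty)$, attains its maximum at $0$, and satisfies $\int_{\mathbb R^n}K(|z|)\,dz=1$. Let $h_L$ maximize (2) and let $\hat h$ minimize (5), both over all $h>0$.¹

Put $T_h\xi(p)=\int_Mk_h(p,q)\xi(q)\,dV(q)$, and let $\Delta\le 0$ be the Laplace–Beltrami operator. We call $f$ *exceptional* if $T_hf=f$ for some $h>0$, or if $\Delta f+Wf=0$ in the sense of distributions. In the first case some bandwidth is exactly unbiased, and in the second the bias is $o(h^2)$. Each of these equations is satisfied by at most one positive density.²

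**Theorem 2.1.** *Suppose $f$ is $C^1$, and let $\overline W=\int_MWf\,dV$.*

*(a) If $\overline W>0$, there is $\gamma>0$ such that, with probability tending to one,*

$$h_L\ge\gamma\qquad\text{and}\qquad\int_M\hat f_{h_L}\,dV\ge1+\gamma .$$

*In particular $\hat f_{h_L}$ is inconsistent in $L^1$ and $L^2$. This applies to every such $f$ when $M$ is a curve, or a surface other than a round sphere.*

*(b) If $\overline W<0$ and $f$ is not exceptional, then $\mathrm{ISE}(h_L)$ is at least of order $m^{-2/(n+2)}$, in the sense that $1/\mathrm{ISE}(h_L)=O_P(m^{2/(n+2)})$.*

**Theorem 2.2.** *For every continuous positive density, $\mathrm{ISE}(\hat h)\to0$ in probability. If $f$ is not exceptional, then*

$$\frac{\mathrm{ISE}(\hat h)}{\inf_{h>0}\mathrm{ISE}(h)}\to1\quad\text{in probability.}\tag{6}$$

For $f\in C^2$ the denominator in (6) is $O_P(m^{-4/(n+4)})$, so likelihood cross-validation misses the rate in case (b) as well. Both theorems are proved at the end of Section 4.

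## 3 Preliminary results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(V)$, and $H^s$ for the Sobolev spaces. Constants $c,C>0$ may depend on $M,K,f$, and $h_0>0$ is fixed and sufficiently small. Let

$$f_h=T_hf,\qquad b_h=f_h-f,\qquad\beta_h=\|b_h\|+h^2,\qquad A_r\xi(p)=\frac1{\omega r^n}\int_{B(p,r)}\xi\,dV .$$

The weights in (5) make errors at the scale of nearest-neighbor distances. The next theorem says that $f_h$ varies little at such scales, compared with its own bias, however rough $f$ may be.

**Theorem 3.1.** *For $0<r,h\le h_0$,*

$$\|(I-A_r)f_h\|\le C\Big(\frac rh+\frac{r^2}{h^2}\Big)\beta_h .$$

We first establish three lemmas. We use the following standard facts, which hold uniformly by compactness, as does (4). If $d$ is the geodesic distance, then $u\le d\le u+Cu^3$ for $u\le h_0$ (compare [13, Lemmas 3.1–3.3]). The volume density in normal coordinates is $1+O(d^2)$. Finally, $cr^n\le V(B(p,r))\le Cr^n$ for $r\le\operatorname{diam}M$.

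Let $J$ be either $K$ or $\omega^{-1}1_{[0,1]}$. The self-adjoint operator $T^J_h$ with kernel $h^{-n}J(u/h)$ is then $T_h$ or $A_h$. Define

$$S_h^J\xi(p)=\int_{T_pM}J(|z|)\,\xi(\exp_phz)\,dz,\qquad S_h=S_h^K,\qquad\kappa=\frac1{2n}\int_{\mathbb R^n}|z|^2K(|z|)\,dz .$$

The expansion in part (iv) below is known; see [9].

**Lemma 3.1.** *For $h\le h_0$:*

*(i) $T^J_h-S^J_h$ has norm $O(h^2)$ on $L^2$ and on $L^\infty$.*

*(ii) $\|(I-T^J_h)\xi\|+\|(I-S^J_h)\xi\|\le Ch^s\|\xi\|_{H^s}$ for $s=0,1,2$.*

*(iii) $|\langle(I-S_h+\kappa h^2\Delta)\varphi,\psi\rangle|\le Ch^3\|\varphi\|_{H^2}\|\nabla\psi\|$.*

*(iv) Uniformly on $M$, $T_h\xi-\xi=o(h)$ if $\xi\in C^1$, and $T_h\xi-\xi=\kappa h^2(\Delta\xi+W\xi)+o(h^2)$ if $\xi\in C^2$.*

*Proof.* The kernel of $S^J_h$ is $h^{-n}J(d/h)(1+O(d^2))$. So the kernel of $T^J_h-S^J_h$ is dominated by

$$h^{-n}\big(|J(u/h)-J(d/h)|+Ch^21_{u\le h}\big).$$

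This is symmetric, and its integral in either variable is $O(h^2)$. For $J=K$ this follows from the Lipschitz bound. For the indicator, the first term is supported on a shell of thickness $O(h^3)$. Schur's test gives (i).

By Liouville's theorem, the geodesic flow preserves the measure $J(|z|)\,dz\,dV$ on $TM$. It therefore defines a unitary group $e^{ihX}$ with $X$ self-adjoint. Functions on $M$ lift isometrically to $TM$, with $iX\xi=d\xi(z)$ and $(iX)^2\xi=\nabla^2\xi(z,z)$. The symmetry $z\mapsto-z$ gives

$$\langle S^J_h\varphi,\psi\rangle=\langle\cos(hX)\varphi,\psi\rangle_{TM}.$$

Now (ii) follows from $|1-\cos x|\le2|x|^s$ and (i). For $J=K$ we have $\frac12\langle X^2\varphi,\psi\rangle_{TM}=-\kappa\langle\Delta\varphi,\psi\rangle$. Since $|1-\cos x-x^2/2|\le|x|^3$, the left side of (iii) is at most $h^3\|X^2\varphi\|\,\|X\psi\|$, which proves (iii).

For $\xi\in C^1$, apply the kernel bound above to $\xi-\xi(p)$. This gives

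$$T_h\xi-\xi\,T_h1=S_h\xi-\xi+O(h^3).$$

By Taylor's theorem the right side is $o(h)$, and it equals $\kappa h^2\Delta\xi+o(h^2)$ if $\xi\in C^2$. Integrating the kernel against (4) gives $T_h1=1+\kappa h^2W+O(h^3)$, and (iv) follows. $\square$

The next lemma recovers regularity of $f$ from the size of its bias at a single bandwidth. It compares two resolvents, in the spirit of [11].

**Lemma 3.2.** *For each $h\le h_0$ we can write $f=g_0+g_1+\varphi$ with*

$$\|g_0\|+h\|g_1\|_{H^1}+h^2\|\varphi\|_{H^2}\le C\beta_h .$$

*Proof.* Let $y=f+(I-S_h)f/(\kappa h^2)$ and $\varphi=(I-\Delta)^{-1}y$. Elliptic regularity and Lemma 3.1(i) give $h^2\|\varphi\|_{H^2}\le Ch^2\|y\|\le C\beta_h$. The function $g=f-\varphi$ satisfies

$$\kappa h^2g+(I-S_h)g=-(I-S_h+\kappa h^2\Delta)\varphi.\tag{7}$$

Choose $a>0$ with $K\ge K(0)/2$ on $[0,2a]$. By invariance of the measure on $TM$,

$$\begin{aligned}\mathcal E:=\langle(I-S_h)g,g\rangle&=\frac12\iint K(|z|)\big(g(\exp_phz)-g(p)\big)^2dz\,dV\\&\ge ch^{-n}\iint_{u\le ah}\big(g(q)-g(p)\big)^2dV\,dV .\end{aligned}$$

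Put $g_1=T_{ah}g/T_{ah}1$ and $g_0=g-g_1$. The kernel defining $g_1(p)$ integrates to one in $q$. It is $O(h^{-n})$, and its gradient in $p$ is $O(h^{-n-1})$. Hence

$$|g_0(p)|+h|\nabla g_1(p)|\le Ch^{-n}\int_{B(p,ah)}|g(q)-g(p)|\,dV(q),$$

and so $\|g_0\|+h\|\nabla g_1\|\le C\mathcal E^{1/2}$. Pairing (7) with $g=g_0+g_1$ and using Lemma 3.1(ii) and (iii), we get

$$\kappa h^2\|g\|^2+\mathcal E\le Ch^2\|\varphi\|_{H^2}\big(\|g_0\|+h\|\nabla g_1\|\big)\le C\beta_h\,\mathcal E^{1/2}.$$

Thus $\mathcal E^{1/2}+h\|g\|\le C\beta_h$, which proves the lemma. $\square$

**Lemma 3.3.** *Regard gradients as $\mathbb R^N$-valued functions, and let $\Pi$ be the pointwise projection onto the tangent space. For $\psi\in H^1$ and $h\le h_0$,*

$$\|\nabla T_h\psi-\Pi\,T_h\nabla\psi\|\le Ch\|\psi\|.$$

*Proof.* Fix a unit vector $\nu\in T_pM$, and split it at $q\in B(p,h)$ into tangential and normal parts $\nu^\top(q)+\nu^\perp(q)$. Then $|\nu^\perp(q)|\le Cu$. The component of $q-p$ normal to $M$ at $q$ is $O(u^2)$, so $(q-p)\cdot\nu^\perp(q)=O(u^3)$. For almost every $q$, the derivative of $k_h(p,q)$ in $p$ along $\nu$ is therefore

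$$-h^{-n-1}K'(u/h)\frac{(q-p)\cdot\nu}{u}=-\nabla_qk_h\cdot\nu^\top+O(h^{1-n})1_{u\le h}.$$

Multiply by $\psi$ and integrate by parts, using $\operatorname{div}\nu^\top=\nu^\perp\cdot\mathbf H=O(h)$ on $B(p,h)$. The result is

$$\nu\cdot\nabla T_h\psi(p)=\nu\cdot T_h\nabla\psi(p)+O\big(hA_h|\psi|(p)\big).$$

Taking $L^2$ norms proves the lemma. $\square$

**Proof of Theorem 3.1.** By Lemma 3.2, $f_h=\varphi+\zeta$, where

$$\zeta=(T_h\varphi-\varphi)+T_hg_1+T_hg_0.$$

Lemma 3.3, together with Lemma 3.1(ii) applied to $\varphi$ and to the components of $\nabla\varphi$, gives $\|T_h\varphi-\varphi\|_{H^1}\le Ch\|\varphi\|_{H^2}$. Lemma 3.3 also gives $\|T_hg_1\|_{H^1}\le C\|g_1\|_{H^1}$. Since $K$ is Lipschitz, $\|T_hg_0\|_{H^1}\le C\|g_0\|/h$.

Therefore $\|\zeta\|_{H^1}\le C\beta_h/h$, while $\|\varphi\|_{H^2}\le C\beta_h/h^2$. Apply Lemma 3.1(ii) for $A_r$, with $s=1$ for $\zeta$ and $s=2$ for $\varphi$. $\square$

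The exceptional densities enter only through the following lemma.

**Lemma 3.4.** *If $f$ is not exceptional, then $\|b_h\|\ge c\min(h^2,1)$ for all $h>0$.*

*Proof.* Choose a smooth $\xi$ with $\langle f,\Delta\xi+W\xi\rangle\ne0$. Since $\langle b_h,\xi\rangle=\langle f,T_h\xi-\xi\rangle$, Lemma 3.1(iv) gives the bound for small $h$. For the remaining $h$, note that $\|b_h\|$ is continuous and positive, and tends to $\|f\|$ as $h\to\infty$. $\square$

## 4 Bias, fluctuations and the selected bandwidth

Write $t=mh^n$. Fix $t_0\in(0,1]$, and call $h$ *admissible* if $t\ge t_0$ and $h\le h_0$. In Lemmas 4.1–4.3, constants may depend on $t_0$, and $o(1)$ refers to $m\to\infty$, uniformly over admissible bandwidths. Put

$$R(h)=\beta_h^2+1/t,\qquad\mathrm{MISE}(h)=\mathrm E\,\mathrm{ISE}(h).$$

On the admissible range $R$ is bounded, and

$$mR(h)\ge mh^4+h^{-n}\ge m^{n/(n+4)}.\tag{8}$$

The integrated variance of $\hat f_h$ is $m^{-1}\big(\iint k_h^2f-\|f_h\|^2\big)$, which lies between $c/t$ and $C/t$ for $h\le h_0$. By Lemma 3.4,

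$$cR(h)\le\mathrm{MISE}(h)\le CR(h)\qquad\text{if $f$ is not exceptional and }h\le h_0.\tag{9}$$

The bandwidth $\hat h$ also minimizes the centered criterion

$$F(h)=\mathrm{CV}(h)-\sum_iw_if(q_i)^2+\frac2m\sum_if(q_i).$$

We measure the bias of the weights by

$$e(p)=mf(p)\,\mathrm E[w_1\mid q_1=p]-1,$$

so that $\mathrm E\sum_iw_i\xi(q_i)=\int(1+e)\xi\,dV$.

**Lemma 4.1.** *We have $\sup|e|\to0$. For admissible $h$,*

$$\mathrm EF(h)=\mathrm{MISE}(h)+2\langle ef,b_h\rangle+\big(O(t^{-1/n})+o(1)\big)R(h),\tag{10}$$

$$\mathrm EF(h)\ge\mathrm{MISE}(h)-o(1).\tag{11}$$

*Proof.* Fix $p$, and let $G^{-1}$ be the quantile function of the distance from $p$ to a sample point. The function

$$\vartheta(x)=f(p)\,\omega\,G^{-1}(x)^n/x$$

is bounded and tends to $1$ as $x\to0$, both uniformly in $p$. Given $q_1=p$, the ordered distances to the other points have the law of $G^{-1}(U_j)$, where $U_1<\dots<U_{m-1}$ are uniform order statistics. In this representation $mf(p)w_1=mU_1\vartheta(U_1)$.

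Let $U'_1<\dots<U'_m$ be the order statistics of $m$ uniform variables. The density of $(U'_2,\dots,U'_m)$ on the ordered simplex is $m!$ times its first coordinate. Hence, for bounded $\Phi$,

$$\mathrm E\big[mU_1\Phi(U_1,\dots,U_{m-1})\big]=\mathrm E\,\Phi(U'_2,\dots,U'_m).\tag{12}$$

Thus the weighted configuration seen from $q_1$ is a fresh sample of size $m$ whose nearest point has been moved to $p$. Realize $\hat f_h(p)$ through the $U'_j$, and put

$$\theta=\vartheta(U'_2),\qquad\delta=\frac{K(0)-K(G^{-1}(U_1')/h)}t\ge0 .$$

Then (12) gives $\mathrm E\theta=1+e(p)$ and

$$\mathrm EF(h)=\int_M\mathrm E\Big[\theta\big((\hat f_h+\delta)^2-f^2\big)\Big]dV-2\langle f,b_h\rangle+O(1/m).\tag{13}$$

Since $\mathrm E(\theta-1)^2\to0$ uniformly in $p$, we have $\sup|e|\to0$. With $Z=\hat f_h-f_h$, equation (13) becomes

$$\mathrm EF(h)=\int\mathrm E\big[\theta(b_h+Z+\delta)^2\big]dV+2\langle ef,b_h\rangle+2\int f\,\mathrm E[\theta(Z+\delta)]\,dV+O(1/m).$$

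We have $\mathrm EZ^4\le Ct^{-2}$. Since $K$ is Lipschitz and $G^{-1}(x)\le Cx^{1/n}$, we also have $(\mathrm E\delta^2)^{1/2}\le Ct^{-1-1/n}$. By Cauchy–Schwarz, the first integral is $\mathrm{MISE}(h)+(O(t^{-1/n})+o(1))R(h)$, and $\mathrm E[\theta\delta]=O(t^{-1-1/n})$.

It remains to bound $\mathrm E[\theta Z]$. Given $U'_2=x$, the first two points contribute at most $2K(0)/t$ to $\hat f_h(p)$. The other $m-2$ are, up to order, independent and uniform on $(x,1)$. The function $h^{-n}K(G^{-1}(\cdot)/h)$ takes values in $[0,K(0)h^{-n}]$, so its averages over $(x,1)$ and $(0,1)$ differ by at most $K(0)mx/t$. Hence $|\mathrm E[Z\mid U'_2]|\le C(1+mU'_2)/t$. As $\mathrm EZ=0$ and $\mathrm E(mU_2')^2\le 6$,

$$\mathrm E[\theta Z]=\mathrm E\big[(\theta-1)\,\mathrm E[Z\mid U'_2]\big]=o(1)/t .$$

Together with (8), this proves (10).

Replacing $\delta$ by $0$ can only decrease the integral in (13), and it removes all the terms containing $t^{-1/n}$. Since $\sup|e|\to0$, this proves (11). $\square$

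Only the variation of $\langle ef,b_h\rangle$ with $h$ affects the selection. Theorem 3.1 controls this variation.

**Lemma 4.2.** *Let $h\le h'$ be admissible, with $t=mh^n$. Then $\|e\|^2\le CR(h)$, and*

$$|\langle ef,b_h-b_{h'}\rangle|\le\big(Ct^{-1/n}+o(1)\big)\big(R(h)+R(h')\big).$$

*Proof.* Let $r_v=(v/(m\omega))^{1/n}$ and $\psi_v(y)=(1-vy/m)_+^{m-1}$. Then

$$\mathrm P(mw_1>v\mid q_1=p)=\psi_v(A_{r_v}f(p)),\qquad\int_0^\infty y\,\psi_v(y)\,dv=1\quad(y>0).$$

Therefore

$$e=f\int_0^\infty\big[\psi_v(A_{r_v}f)-\psi_v(f)\big]\,dv .$$

Both terms of the integrand are at most $\exp(-cv)$, so the range $v>\log^2m$ contributes $O(1/m)$. For $v\le\log^2m$ we have $A_{r_v}f\to f$ uniformly. On this range $|\psi_v'|+|\psi_v''|\le C\exp(-cv)$ on any fixed compact subinterval of $(0,\infty)$. With $\chi_v=f^2\psi_v'(f)$, Taylor's theorem gives

$$\Big|ef+\int_0^{\log^2m}\chi_v\,(I-A_{r_v})f\,dv\Big|\le o(1)\int_0^{\log^2m}\exp(-cv)\,|(I-A_{r_v})f|\,dv+\frac Cm.\tag{14}$$

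Since $r_v/h=(v/(\omega t))^{1/n}$ and $f=f_h-b_h$, Theorem 3.1 implies

$$\|(I-A_{r_v})f_h\|\le C(1+v^2)t^{-1/n}\beta_h,\qquad\|(I-A_{r_v})f\|\le C(1+v^2)\beta_h.\tag{15}$$

The first bound also holds with $f_{h'},\beta_{h'}$ in place of $f_h,\beta_h$ and the same $t$, because $h'\ge h$. The second bound and (14) give $\|e\|\le C\beta_h+C/m$.

Let $\xi=b_h-b_{h'}=f_h-f_{h'}$, and abbreviate $A=A_{r_v}$ and $\chi=\chi_v$. Since $A$ is self-adjoint,

$$\langle\chi(I-A)f,\xi\rangle=\langle\chi(I-A)f_h,\xi\rangle-\langle b_h,\chi(I-A)\xi\rangle-\langle b_h,\chi A\xi-A(\chi\xi)\rangle .$$

By (15), the first two terms are bounded in absolute value by $C(1+v^2)\exp(-cv)\,t^{-1/n}(\beta_h+\beta_{h'})^2$.

By uniform continuity of $f$, the oscillation of $\chi$ on balls of radius $r_v$ is $o(1)\exp(-cv)$. Thus $|\chi A\xi-A(\chi\xi)|\le o(1)\exp(-cv)A|\xi|$, and the third term is $o(1)\exp(-cv)(\beta_h+\beta_{h'})^2$.

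Now integrate in $v$. The remainder in (14) contributes $o(1)(R(h)+R(h'))$, by (15) and (8). $\square$

For the fluctuations, write $Y\prec Y'$ if, for all $\varepsilon,D>0$, we have $|Y|\le m^\varepsilon Y'$ outside an event of probability $O(m^{-D})$. The inequality is required simultaneously for all admissible $h$, and for all points and indices involved. To treat the likelihood we also need

$$Q(h)=\frac1m\sum_i\frac{\hat f^{(i)}_h(q_i)}{f(q_i)} .$$

**Lemma 4.3.** *If $\Phi(h)$ is any of $F(h)$, $\mathrm{ISE}(h)$ and $Q(h)$, then $\Phi(h)-\mathrm E\Phi(h)\prec\sqrt{R(h)/m}$. In particular, by (8), these deviations are $o_P(1)R(h)$ uniformly over admissible $h$.*

*Proof.* The statistics to which we apply concentration, their means and their deterministic bounds are Lipschitz in $h$ and $p$, with constants polynomial in $m$. A union bound over a polynomially fine net therefore lets us treat $h$ and $p$ as fixed.

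If $\Phi_i$ does not depend on $q_i$, then for $2\le s<\infty$,

$$\|\Phi-\mathrm E\Phi\|_{L^s(\mathrm P)}\le C_s\Big\|\Big(\sum_i(\Phi-\Phi_i)^2\Big)^{1/2}\Big\|_{L^s(\mathrm P)}.\tag{16}$$

Indeed, let $\mathrm E_i$ denote conditioning on $q_1,\dots,q_i$. The martingale differences of $\Phi$ are $(\mathrm E_i-\mathrm E_{i-1})(\Phi-\Phi_i)$. Apply Burkholder's square function inequality [3], followed by Stein's inequality [17],

$$\big\|\big(\textstyle\sum(\mathrm E_iY_i)^2\big)^{1/2}\big\|_{L^s}\le C_s\big\|\big(\sum Y_i^2\big)^{1/2}\big\|_{L^s}.$$

All our variables are polynomially bounded. So, for deterministic $a\ge1/m$, the bound $\sum(\Phi-\Phi_i)^2\prec a^2$ implies $\Phi-\mathrm E\Phi\prec a$.

*The weights.* Let $\rho=(m^{-1}\log^2m)^{1/n}$. By Bernstein's inequality, $\hat f_h(p)-f_h(p)\prec t^{-1/2}$. Also, outside an event of probability $O(m^{-D})$, every ball of radius $\rho$ contains at least three sample points, and every ball of radius $r$ contains at most $C(mr^n+\log^2m)$.

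Let $w_j^{(i)}$ be the weights after deleting $q_i$, with $w_i^{(i)}=0$. Write $u_{ij}=u(q_i,q_j)$ and $k_{ij}=k_h(q_i,q_j)$. Outside the same event,

$$w_j,\ w_j^{(i)}\le\omega\rho^n,\qquad w_j=w_j^{(i)}\ \text{ unless }u_{ij}\le\rho.\tag{17}$$

Consider $\Gamma(p)=\sum_jw_jf(q_j)k_h(p,q_j)$, whose mean is $f_h(p)+T_h(ef)(p)$. Deleting $q_i$ changes it by $\prec1/t$, and only if $q_i\in B(p,h+\rho)$. There are $\prec t$ such points, so (16) gives $\Gamma(p)-\mathrm E\Gamma(p)\prec t^{-1/2}$.

Set

$$\eta_i=\big(|b_h|+|T_hb_h|+|T_h(ef)|\big)(q_i)+h^2+t^{-1/2}.$$

These variables are independent and bounded, and $\mathrm E\eta_i^2\le CR(h)$ by Lemma 4.2. Hence $\sum\eta_i^2\prec mR(h)$. Each of $\hat f_h(q_j)$, $\hat f_h^{(i)}(q_j)$ and $\Gamma(q_j)$ differs from $f(q_j)$ by $\prec\eta_j$.

*The criterion.* Let $F_i$ be $F$ computed without $q_i$, keeping all factors $1/m$ unchanged. Direct expansion gives

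$$\begin{aligned}F-F_i={}&\frac2m\Big[\sum_jw_jk_{ij}(\hat f_h-f)(q_j)+(\Gamma-f)(q_i)-2(\hat f_h^{(i)}-f)(q_i)\Big]\\&-\frac1{m^2}\sum_jw_jk_{ij}^2+\sum_j\big(w_j-w_j^{(i)}\big)\big(\hat f_h^{(i)}(q_j)^2-f(q_j)^2\big).\end{aligned}$$

Consequently,

$$m|F-F_i|\prec\eta_i+\frac1t\sum_{j:\,u_{ij}\le h}\eta_j+\sum_{j:\,u_{ij}\le\rho}\eta_j .$$

The two sums apply symmetric nonnegative matrices with row sums $\prec1$ to the vector $\eta$. Schur's test gives $\sum_i(F-F_i)^2\prec R(h)/m$, as required.

*The other two statistics.* Deleting $q_i$ changes $\mathrm{ISE}(h)$ by

$$\frac2mT_h(\hat f_h-f)(q_i)-\frac{\|k_h(\cdot,q_i)\|^2}{m^2}\prec\frac{\eta_i}m .$$

The terms of $Q(h)$ that involve $q_i$ sum to

$$\frac1m\Big[\frac{\hat f_h^{(i)}(q_i)}{f(q_i)}+\frac1m\sum_{j\ne i}\frac{k_{ij}}{f(q_j)}\Big].$$

By Bernstein's inequality and $T_h1=1+O(h^2)$, this differs from $2/m$ by $\prec\eta_i/m$. Take $\Phi_i$ to be $2/m$ plus the remaining terms. In both cases (16) completes the proof. $\square$

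**Lemma 4.4.** *(i) For fixed $h_2>0$, the quantities $\sup_M|\hat f_h-f_h|$, $F(h)-\|b_h\|^2$ and $\mathrm{ISE}(h)-\|b_h\|^2$ are $o_P(1)$ uniformly over $h\ge h_2$.*

*(ii) For small $t_0$, the probability that $m\hat h^n\le t_0$ or $mh_L^n\le t_0$ is at most $Ct_0+o(1)$, with $C$ independent of $t_0$.*

*Proof.* For continuous $\xi$, we have $\sum w_i\xi(q_i)\to\int\xi\,dV$ in probability, by (16), (17) and $\sup|e|\to0$. Also $m^{-1}\sum\xi(q_i)\to\int\xi f\,dV$. By the Arzelà–Ascoli theorem, both limits are uniform over bounded equicontinuous families. The functions $k_h(p,\cdot)$, $f_h$ and $f_h^2$ with $h\ge h_2$ form such a family, and (i) follows.

Let $\mathcal N$ count the ordered pairs $i\ne j$ with $mu_{ij}^n\le t_0$. Then $\mathrm E\mathcal N\le Ct_0m$, so $\mathcal N<m/2$ outside an event of probability at most $2Ct_0$. Suppose that $\mathcal N<m/2$ and $t\le t_0$. Some point has no neighbor within distance $h$, so $\mathrm{LCV}(h)=-\infty$. Moreover,

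$$\mathrm{CV}(h)\ge\frac{K(0)^2}{t^2}\sum_iw_i-\frac{K(0)}t .$$

This is positive when $\sum w_i\ge V(M)/2$ and $t_0<K(0)V(M)/2$. Since $\mathrm{CV}$ is negative for large $h$, (ii) follows. $\square$

Because $t_0$ is arbitrary, part (ii) allows us to assume below that $t\ge t_0$ at the selected bandwidth. Put $h_1=m^{-1/(n+2)}$.

**Proof of Theorem 2.1.** The bandwidth $h_L$ maximizes $\Lambda(h)=\mathrm{LCV}(h)-m^{-1}\sum\log f(q_i)$. From $\log x\le x-1$ and Lemma 3.1(iv),

$$\Lambda(h)\le Q(h)-1,\qquad\mathrm EQ(h)=\Big(1-\frac1m\Big)\int f_h\,dV,\qquad\int f_h\,dV=1+\kappa\overline Wh^2+o(h^2).\tag{18}$$

(a) Let $\ell(h)=\int f\log(f_h/f)\,dV$, so that $\ell(h)\le\int f_h\,dV-1$. Since $b_h=o(h)$ uniformly,

$$\ell(h)=\int b_h\,dV+O(\|b_h\|^2)=\kappa\overline Wh^2+o(h^2).$$

Thus $\ell^*=\sup_h\ell(h)$ is positive. Choose $h_2\le h_0$ so that $\int f_h\,dV-1\le\ell^*/2$ for $h\le h_2$. By (18) and Lemma 4.3, $\Lambda(h)\le\ell^*/2+o_P(1)$ uniformly over admissible $h\le h_2$.

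Choose $h_3>h_2$ with $K(0)h_3^{-n}<\min f$. Both $\Lambda$ and $\ell$ are negative beyond $h_3$. On $[h_2,h_3]$ the functions $f_h$ are bounded away from zero, so Lemma 4.4(i) and the uniform law of large numbers give $\Lambda\to\ell$ uniformly in probability.

It follows that $h_L\in[h_2,h_3]$ with probability tending to one, and that $\ell(h_L)\to\ell^*$ in probability. Hence $\int\hat f_{h_L}\,dV\ge1+\ell^*-o_P(1)$.

(b) By (18), there is $h_2\le h_0$ with $\mathrm EQ(h)-1\le-2ch^2$ for $h\le h_2$. For $h_1\le h\le h_2$ we have $1/t\le h^2$. Hence $R(h)\le Ch^2$ and $\sqrt{R(h)/m}\le Cm^{-1/6}h^2$. By Lemma 4.3, with probability tending to one,

$$\Lambda(h)\le-ch^2\qquad\text{for all }h\in[h_1,h_2].\tag{19}$$

At $h=h_1$, the variables $x_i=\hat f^{(i)}_{h_1}(q_i)/f(q_i)-1$ satisfy $x_i\prec h_1$ and $\mathrm Ex_i^2\le Ch_1^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, with probability tending to one,

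$$\Lambda(h_1)\ge Q(h_1)-1-\frac1m\sum_ix_i^2 .$$

The right side is $O_P(h_1^2)$. Comparing with (19), we get $h_L=O_P(h_1)$ on the event $h_L\le h_2$.

On that event, (9) and Lemma 4.3 give $1/\mathrm{ISE}(h_L)=O_P(mh_L^n)=O_P(m^{2/(n+2)})$. On its complement, Lemmas 3.4 and 4.4(i) give $\mathrm{ISE}(h_L)\ge c-o_P(1)$. $\square$

**Proof of Theorem 2.2.** By (11) and Lemmas 4.3 and 4.4(i), $\mathrm{ISE}(h)\le F(h)+o_P(1)$ uniformly over $t\ge t_0$. Since $f$ is continuous, $R(h_1)\to0$, so $F(h_1)=o_P(1)$ by (10) and Lemma 4.3. As $F(\hat h)\le F(h_1)$, we conclude that $\mathrm{ISE}(\hat h)\to0$ in probability.

Now let $f$ be non-exceptional, and let $h^*$ minimize $\mathrm{ISE}$. Fix $t_0$ small. There are three ranges of $h$.

- If $t\le t_0$, then $\hat f_h$ vanishes outside a set of volume at most $Ct_0\le V(M)/2$, so $\mathrm{ISE}(h)\ge c$.
- If $h\ge h_0$, then $\mathrm{ISE}(h)\ge c-o_P(1)$ uniformly, by Lemmas 3.4 and 4.4(i).
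- If $h$ is admissible, then $\mathrm{ISE}(h)\ge(c-o_P(1))R(h)$ uniformly, by (9) and Lemma 4.3.

Since $\mathrm{ISE}(h^*)\le\mathrm{ISE}(\hat h)\to0$, both $\hat h$ and $h^*$ are admissible with probability tending to one, and both have $t\to\infty$ in probability. Lemmas 4.1–4.3 are uniform in the bandwidths, so they apply at $\hat h$ and $h^*$. They give

$$0\ge F(\hat h)-F(h^*)=\mathrm{ISE}(\hat h)-\mathrm{ISE}(h^*)+o_P(1)\big(R(\hat h)+R(h^*)\big).$$

The last term is $o_P(1)\big(\mathrm{ISE}(\hat h)+\mathrm{ISE}(h^*)\big)$, and (6) follows. $\square$

## 5 Examples and discussion

By the Gauss equation, $4W$ equals $|\mathrm{II}|^2$ minus the scalar curvature. Theorem 2.1(a) therefore also covers every closed submanifold of nonpositive scalar curvature, such as a flat torus of any dimension.

On the unit sphere $S^n$ we have $W=n(2-n)/4$, and

$$\frac{d}{dr}V(B(p,r))=n\omega r^{n-1}\big(1-r^2/4\big)^{(n-2)/2},\qquad0<r<2.\tag{20}$$

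For $n=2$ the estimator has mass exactly one whenever $h\le2$, so a test on the ordinary sphere would not reveal the mass defect. For $n\ge3$ we have $T_h1<1$ and $W<0$. Integrating the two defining equations then shows that no density is exceptional, so Theorems 2.1(b) and 2.2 apply to every positive $C^1$ density.

One might hope to avoid the weights in (5) by using the Euclidean formula for $\int\hat f_h^2$. Let $\bar K(|z|)$ be the convolution of $K(|z|)$ with itself in $\mathbb R^n$, and put

$$\mathrm{CV}_{\rm flat}(h)=\frac1{m^2h^n}\sum_{i,j}\bar K(u_{ij}/h)-\frac2m\sum_i\hat f^{(i)}_h(q_i).$$

**Proposition 5.1.** *For the uniform density on $S^3$, there is $\gamma>0$ such that, with probability tending to one, every minimizer $h$ of $\mathrm{CV}_{\rm flat}$ satisfies $h\ge\gamma$ and $\mathrm{ISE}(h)\ge\gamma$.*

*Proof.* Here $f$ is a constant. Let $\mu=\int_{\mathbb R^3}|z|^2K(|z|)\,dz$. The integrals of $\bar K-2K$ against $1$, $|z|^2$ and $|z|^4$ are $-1$, $0$ and $\frac{10}3\mu^2$. By (20) and the law of large numbers, for fixed $h\le1$,

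$$\mathrm{CV}_{\rm flat}(h)\to f\int_{\mathbb R^3}(\bar K-2K)(|z|)\sqrt{1-h^2|z|^2/4}\,dz=-f\Big(1+\frac5{192}\mu^2h^4+O(h^6)\Big).$$

Fix a bandwidth at which this limit is strictly below $-f$.

The kernel $8\bar K(2\,\cdot)$ satisfies our assumptions. Let $\bar Q$ be the statistic $Q$ formed with it. By Lemma 4.3 and (18), for small $h_2$ and uniformly over admissible $h\le h_2$,

$$\mathrm{CV}_{\rm flat}(h)=\frac{\bar K(0)}t+f\big(\bar Q(2h)-2Q(h)\big)\ge-f-Ch_2^2-o_P(1).$$

For $t\le t_0$, with $\mathcal N$ as in Lemma 4.4, we have $t\,\mathrm{CV}_{\rm flat}(h)\ge\bar K(0)-2K(0)\mathcal N/m$. This is positive outside an event of probability $O(t_0)$.

Since $t_0$ is arbitrary, every minimizer exceeds a small fixed $h_2$ with probability tending to one. Lemmas 3.4 and 4.4(i) finish the proof. $\square$

## 6 Conclusion and future work

Curvature does not change the convergence rate of the submanifold kernel estimator, but it can make both standard forms of cross-validation inconsistent. Replacing the integral in the least-squares criterion by a nearest-neighbor sum restores consistency and, for non-exceptional densities, asymptotic optimality. No reconstruction of the manifold is needed.

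Our results are asymptotic, hold in probability for a fixed manifold and density, and take the dimension as known. They do not decide the behavior of the likelihood when $\overline W=0$. Nor do they decide whether (6) holds for exceptional densities, such as the uniform density on a circle, for which some large bandwidth is exactly unbiased. Manifolds with boundary, densities that vanish, and kernels of higher order would require further arguments.

## Footnotes

¹ For $m\ge2$ the optimizers exist almost surely, and we take the smallest. Indeed, $\mathrm{LCV}$ is upper semicontinuous and tends to $-\infty$ at both ends of $(0,\infty)$. The functions $\mathrm{CV}$ and $\mathrm{ISE}$ are continuous, tend to $+\infty$ at $0$, and approach their limits at $\infty$ from below.

² If $f$ and $\tilde f$ solve the same equation and $\lambda=\max\tilde f/f$, then $\lambda f-\tilde f$ is a nonnegative solution with a zero. Its zero set is open, by positivity of $K$ near $0$ in one case, and by elliptic regularity and the strong maximum principle in the other. Connectedness and normalization give $\tilde f=f$.
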